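\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\opt}{\mathrm{opt}}

\title{An Approximation Scheme with Asymptotically Optimal Exponent for Aggregating Conditional Preference Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the asymptotic cost of approximately aggregating conditional preference tables (CPTs) with respect to swaps, when attributes are binary and tables are complete and listed in full. Ali, Yang, and Zilles obtained ratio $2$ for this problem, and ratio $4/3$ for symmetric inputs with disjoint parent sets. We give a deterministic algorithm that attains ratio $1+\varepsilon$ on every instance. If the inputs have $d$ parents on average, its output has at most $(1+o(1))\,d/(8\pi\varepsilon^2)$ parents, and on inputs of size $L$ it runs in time $L^{(1+o(1))/(8\pi\varepsilon^2)}$, where $o(1)$ refers to $\varepsilon\to0$. An unconditional lower bound shows that both expressions are optimal, including the constant $1/(8\pi)$. We also show that choosing the best input parent set guarantees no constant ratio below $2$, which answers a question of Ali, Yang, and Zilles. Finally, when $t\ge3$ entire acyclic CP-nets must be aggregated into an acyclic one, we show that any constant ratio below the trivial $2-2/t$ would give a constant-factor approximation for directed feedback vertex set.
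\end{abstract}

\section{Introduction}

Preference aggregation asks for one preference model that represents a group of individuals as faithfully as possible. When outcomes are vectors of attribute values, there are too many of them to rank explicitly, and both the individual and the collective preferences need a compact description. Conditional Preference Networks (CP-nets; \citealp{boutilier}) provide one. For each attribute, a CP-net names some other attributes as its \emph{parents}, and a conditional preference table (CPT) gives the preferred value for each assignment to these parents. Over binary attributes, a complete CPT with $k$ parents has $2^k$ rules.

We study the aggregation problem of \citet{ali21}. A \emph{swap} is a pair of outcomes differing in exactly one attribute, and the aggregate pays one unit whenever it orders a swap differently from an input. This objective splits over the attributes, so the basic task is to merge $t$ CPTs for one attribute into a single CPT. Following the majority on every swap is optimal, but the resulting table can be exponentially large.

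\citet{ali24} therefore turned to approximation. They showed that the best input CPT has worst-case ratio $2$, and ratio $4/3$ if the inputs are symmetric and have pairwise disjoint parent sets. They also proposed computing the best CPT over each input parent set, and asked whether this always gives ratio $4/3$. More broadly, they raised the problem of beating ratio $2$ in polynomial time.

A first answer to the broader problem can be read off from work on committees. By a theorem of \citet{meir}, the majority vote of a suitable set of about $13.3/\varepsilon^2$ inputs is a $(1+\varepsilon)$-approximation, and this vote is a CPT over the union of their parent sets. Hence a polynomial-time approximation scheme exists. This leaves open how large the aggregate really has to be, and thus which polynomial is needed. Constants matter here, since each additional parent doubles the table.

Our main result (Theorem~\ref{thm:main}) settles this question asymptotically. Suppose the input tables are complete, have $L$ rules in total, and have $d$ parents on average. We compute deterministically a $(1+\varepsilon)$-approximation with at most
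\[
\Big(\frac{1}{8\pi\varepsilon^2}+O(\varepsilon^{-7/4})\Big)\,d
\]
parents, in time $L^{1/(8\pi\varepsilon^2)+O(\varepsilon^{-7/4})}$. Note that $1/(8\pi)<0.04$. Neither symmetry nor disjointness is assumed. Conversely, there are instances on which every $(1+\varepsilon)$-approximation has at least $(1/(8\pi\varepsilon^2)-O(1/\varepsilon))\,d$ parents (Theorem~\ref{thm:lower}). So no algorithm that lists its output table can improve the leading term of the exponent.

Two further results complement this. First, the best input parent set can have ratio $2-2/t$, so the answer to the $4/3$ question is negative (Theorem~\ref{thm:parentset}). Second, we consider entire CP-nets. Our scheme returns an acyclic net whenever the inputs share a topological order. For arbitrary acyclic inputs and fixed $t\ge3$, however, finding an acyclic aggregate within a constant ratio below $2-2/t$ is at least as hard as approximating directed feedback vertex set within some constant (Theorem~\ref{thm:acyclic}).

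\section{Related Work}

Much of the literature on groups of CP-nets does not build a single consensus net. In the mCP-net approach, queries are answered by voting over the stored inputs \citep{rossi,lukasiewicz}. Sequential voting selects a collective outcome one attribute at a time \citep{lang}, and PCP-nets summarize a group by a probabilistic model \citep{cornelio}. The work closest to ours is that of \citet{ali21} and \citet{ali24}, whose model and objective we use.

CPT aggregation is binary aggregation with one issue per swap. For binary aggregation, \citet{endriss} showed that the most representative voter gives ratio $2$ and that this is tight. Improving on a single input by taking the majority of a small sample is an established idea, used for instance in string consensus problems \citep{li}. \citet{meir} proved that a random committee of $k$ voters has ratio at most $1+6e^{-1/2}/\sqrt{k}$, and ratio about $1.316$ for $k=3$. They do not discuss CP-nets, but a $4/3$-approximation and an approximation scheme for our problem follow directly, and we do not claim the mere existence of either as new. Their lower bound shows that, for small $\varepsilon$, a random committee needs more than $0.1/\varepsilon^2$ members in the worst case. Our algorithm selects attributes, at rates that depend on how often they occur as parents, and then lets all inputs vote.

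Our analysis uses Fourier expansion on the cube \citep{odonnell} and the method of conditional expectations \citep{alon}. It also needs a normal approximation for what \citet{gavinsky} call read-$k$ families. We use this only as a tool, and prove it in the appendix along the lines of the martingale central limit theorem \citep{hall}.

\section{Preliminaries}

A CP-net over binary attributes $V_1,\ldots,V_n$ consists of a directed graph on the attributes and one CPT per attribute. The parents of $V_i$ are its in-neighbors. An assignment to a set of attributes is called a \emph{context}. For each context of the parents of $V_i$, the CPT of $V_i$ has one rule, stating either $0\succ1$ or $1\succ0$. This rule orders all swaps over $V_i$ that agree with the context. Throughout, CPTs are complete and all their rules are listed, both in the input and in the output.

\subsubsection*{Problem Formulation}

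An instance of the \emph{CPT aggregation problem} is a tuple $T=(N_1,\ldots,N_t)$ of CPTs for $V_n$. Let $\Delta(N,N_s)$ be the number of swaps over $V_n$ on which $N$ and $N_s$ disagree. The task is to find a CPT $N$ with small
\[
f_T(N)=\sum\nolimits_{1\le s\le t}\Delta(N,N_s).
\]
We write $\OPT(T)$ for the minimum over all CPTs, and call $N$ a \emph{$\rho$-approximation} if $f_T(N)\le\rho\OPT(T)$.

Let $P_s\subseteq\{1,\ldots,n-1\}$ index the parents of $N_s$, and let $\E_s$ denote the average over $s\in\{1,\ldots,t\}$. We put
\[
L=\sum\nolimits_s 2^{|P_s|},\qquad d=\E_s|P_s|,\qquad q_i=\frac{|\{s: i\in P_s\}|}{t}.
\]
Thus $L$ is the size of $T$, and $q_i$ is the \emph{frequency} of $V_i$ as a parent. We have $\sum_iq_i=d$ and, by convexity, $2^d\le L/t$. Attributes of frequency $0$ can be discarded, so in running time bounds we assume $n\le L$.

\subsubsection*{Functional Representation of CPTs}

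We identify a swap over $V_n$ with the vector $x\in\{-1,1\}^{n-1}$ encoding its values on the other attributes. A CPT is then a function $h(x)$ that depends only on its parents, with \emph{vote} $h(x)=1$ for $1\succ0$ and $h(x)=-1$ for $0\succ1$. Let $g_s$ be the function of $N_s$, and let $\mu=\E_sg_s$ be the \emph{mean vote}.

The symbols $\E$ and $\Var$ without a subscript refer to a uniformly random point of the cube. For a real function $g$ and a set $U$ of coordinates, $g_U$ is obtained from $g$ by averaging over all coordinates outside $U$. The Fourier coefficients of $g$ are $\hat g(S)=\E[g\prod_{i\in S}x_i]$. If $g$ depends only on the coordinates in $P$, then $\hat g(S)=0$ unless $S\subseteq P$. By Parseval's identity, $\Var g_U=\sum_{\emptyset\ne S\subseteq U}\hat g(S)^2$.

The next lemma restates Theorems 13 and 14 of \citet{ali24} in this notation.

\begin{lemma}\label{lem:fixed}
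The minimum of $f_T$ over all CPTs whose parents lie in $U$ is $t2^{n-2}(1-\E|\mu_U|)$. A minimizer can be computed in time $2^{|U|}\poly(L)$. In particular, $\OPT(T)=t2^{n-2}(1-\E|\mu|)$.
\end{lemma}

\begin{proof}
A CPT $h$ disagrees with $g_s$ on $2^{n-2}(1-\E[hg_s])$ swaps, so its objective value is $t2^{n-2}(1-\E[h\mu])$. If its parents lie in $U$, then $\E[h\mu]=\E[h\mu_U]$, which is maximized by the sign of $\mu_U$. Each value of $\mu_U=\E_s(g_s)_U$ is found by one pass through the input tables.
\end{proof}

Finally, $\xi$ denotes a standard normal variable, and $\kappa=\E|\xi|=\sqrt{2/\pi}$. Constants hidden by $O(\cdot)$ and $\poly(\cdot)$ are absolute unless stated otherwise.

\section{The Size of Near-Optimal Solutions}

We begin with the lower bound that our algorithm will match. \citet{ali21} forced exponentially large optimal solutions by giving each input its own single parent. We replace that parent by the parity of a block of attributes, and tune the number of inputs to $\varepsilon$.

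\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ and every integer $d\ge1$, there is an instance of $t=\lceil1/(2\pi\varepsilon^2)\rceil$ CPTs with $d$ parents each, on which every $(1+\varepsilon)$-approximation has at least
\[
\Big(\frac1{8\pi\varepsilon^2}-O(1/\varepsilon)\Big)\,d
\]
parents.
\end{theorem}

\begin{proof}
Take pairwise disjoint sets $P_1,\ldots,P_t$ of size $d$, and let $g_s=\prod_{i\in P_s}x_i$. These votes are independent uniform signs. Let $\beta_j$ be the expected absolute value of a sum of $j$ such signs. Then $\beta_0=0$, and for $j\ge1$ Stirling's formula gives
\[
\beta_j=j2^{1-j}\binom{j-1}{\lfloor(j-1)/2\rfloor}=\kappa\sqrt j+O(1).
\]

Let $U$ be the parent set of a $(1+\varepsilon)$-approximation, and suppose that exactly $j$ of the sets $P_s$ are contained in $U$. The function $(g_s)_U$ equals $g_s$ if $P_s\subseteq U$ and vanishes otherwise. Hence $\E|\mu_U|=\beta_j/t$, while $\E|\mu|=\beta_t/t$. By Lemma~\ref{lem:fixed}, $t-\beta_j\le(1+\varepsilon)(t-\beta_t)$, and so $\beta_j\ge\beta_t-\varepsilon t$. Therefore
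\[
\kappa\sqrt j\ \ge\ \kappa\sqrt t-\varepsilon t-O(1)\ \ge\ \frac1{\pi\varepsilon}-\frac1{2\pi\varepsilon}-O(1).
\]
This gives $\sqrt j\ge1/(\sqrt{8\pi}\,\varepsilon)-O(1)$. The claim follows from $|U|\ge jd$.
\end{proof}

These inputs are symmetric in the sense of \citet{ali24} and have disjoint parent sets. So the lower bound already holds in the class covered by their $4/3$ theorem.

\section{Best Input Parent Sets as Approximate Solutions}

The best input has ratio at most $2-2/t$. This well-known bound follows from the triangle inequality: for every $N$,
\begin{equation}\label{eq:trivial}
\E_s f_T(N_s)\le\frac1t\sum_{s\ne s'}\big(\Delta(N_s,N)+\Delta(N,N_{s'})\big)=\Big(2-\frac2t\Big)f_T(N).
\end{equation}
Algorithm~1 of \citet{ali24} returns the best CPT whose parents lie within a single input parent set. In the worst case, it gains nothing over \eqref{eq:trivial}.

\begin{theorem}\label{thm:parentset}
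Let $t\ge4$ be a power of two. There is an instance $T$ of $t$ CPTs with $\OPT(T)>0$ such that, for every $s$, the best CPT with parents in $P_s$ has objective value $(2-2/t)\OPT(T)$.
\end{theorem}

\begin{proof}
Use $\log_2t$ attributes to encode an address $a\in\{1,\ldots,t\}$, and $t$ further attributes $y_1,\ldots,y_t$. Let $g_s=y_a$ if $a\ne s$, and $g_s=1$ if $a=s$. Then $P_s$ consists of all these attributes except $y_s$.

We have $\mu=((t-1)y_a+1)/t$. Conditioned on any address, $|\mu|$ has mean $1-1/t$, so $1-\E|\mu|=1/t$. The function $\mu_{P_s}$ equals $\mu$ if $a\ne s$, and equals $1/t$ if $a=s$. Hence
\[
1-\E|\mu_{P_s}|=\Big(1-\frac1t\Big)\frac1t+\frac1t\Big(1-\frac1t\Big)=\Big(2-\frac2t\Big)\frac1t .
\]
Now apply Lemma~\ref{lem:fixed}.
\end{proof}

Already four inputs over six potential parents give ratio $3/2>4/3$. Thus parents from several inputs have to be combined.

\section{Near-Optimal Solutions with Few Parents}

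We now state our main result.

\begin{theorem}\label{thm:main}
There are a function
\[
\alpha(\varepsilon)=\frac{1}{8\pi\varepsilon^2}+O(\varepsilon^{-7/4})
\]
and a deterministic algorithm that, given any instance $T$ and any rational $\varepsilon\in(0,1)$, computes a $(1+\varepsilon)$-approximation with at most $\alpha(\varepsilon)\,d$ parents, all from $\bigcup_sP_s$. Its running time is $2^{\alpha(\varepsilon)d}\poly(L,1/\varepsilon)$, which is at most $(L/t)^{\alpha(\varepsilon)}\poly(L,1/\varepsilon)$.
\end{theorem}

If $d=0$, the empty parent set is optimal, so assume $d>0$. The algorithm has an integer parameter $r\ge4$ and aims at about $rd$ parents. Since $\sum_iq_i=d$, it can afford to select each $V_i$ with probability $\min\{1,rq_i\}$. Independent selection would fail on the instances of Theorem~\ref{thm:lower}, where a block is useless unless it is selected in full. We therefore draw one sequence of inputs, and select an attribute if it is a parent of a sufficiently early member of that sequence.

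To make this precise, put $K=\lceil r^{1/3}\rceil$ and $R=\lceil r\ln r\rceil$. Call an index $s$ \emph{light} if $|P_s|\le Kd$. For $p\in[0,1/r]$, define the \emph{horizon} $H(p)$ as the least $j$ with $\sum_{l=0}^{j-1}(1-p)^l\ge r-1$. This sum is non-increasing in $p$. For $p=1/r$ and $j=R$ it equals $r(1-(1-1/r)^R)\ge r-1$. Hence $H$ is well defined, non-decreasing, and at most $R$. Since each summand is at most $1$, the sum for $j=H(p)$ is at most $r$. Multiplying by $p$ gives
\begin{equation}\label{eq:horizon}
(r-1)p\ \le\ 1-(1-p)^{H(p)}\ \le\ rp .
\end{equation}

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An instance $T=(N_1,\ldots,N_t)$ and an integer $r\ge4$}
\Output{A CPT for $V_n$}
\caption{Aggregation with frequency-dependent horizons}\label{alg:main}
$F=\{i: q_i>1/r\}$\;
compute a sequence $\omega=(s_1,\ldots,s_R)\in\{1,\ldots,t\}^R$ by Lemma~\ref{lem:select}\;
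$U=F\cup\{i\notin F: i\in P_{s_j}\text{ for some }j\le H(q_i)\text{ such that }s_j\text{ is light}\}$\;
return the best CPT with parents in $U$, using Lemma~\ref{lem:fixed}\;
\end{algorithm}

The procedure is given as Algorithm~\ref{alg:main}. We analyze it in Lemmas~\ref{lem:variance}--\ref{lem:select}. The first two concern the situation that arises once the frequent attributes, those in $F$, have been fixed.

\begin{definition}
A family $g_1,\ldots,g_t$ of functions from a cube to $[-1,1]$ is \emph{$q$-sparse} if each $g_s$ depends only on a set $P_s$ of coordinates, and each coordinate lies in at most $qt$ of these sets.
\end{definition}

\begin{lemma}\label{lem:variance}
Let $g=\E_sg_s$ be the average of a $q$-sparse family, with mean $m$ and variance $\sigma^2$. Then $\sigma^2\le q(1-m^2)$.
\end{lemma}

\begin{proof}
For $S\ne\emptyset$, at most $qt$ of the coefficients $\hat g_s(S)$ are nonzero. By Cauchy--Schwarz, $\hat g(S)^2\le q\,\E_s\hat g_s(S)^2$. Summing over $S\neq\emptyset$ yields $\sigma^2\le q\,\E_s[1-(\E g_s)^2]\le q(1-m^2)$.
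\end{proof}

\begin{lemma}\label{lem:normal}
In the setting of Lemma~\ref{lem:variance}, if $0<q\le1/4$, then $\big|\,\E|g|-\E|m+\sigma\xi|\,\big|=O(q^{5/8})$.
\end{lemma}

The proof is in the appendix. What matters is that the error is $o(\sqrt q)$, whatever the sizes of the sets $P_s$.

For a context $z$ of $F$, a superscript $z$ denotes the restriction of a function to $z$. The result is a function of the coordinates outside $F$. For $U\supseteq F$, define
\begin{gather*}
m_z=\E\mu^z,\qquad \sigma_z^2=\Var\mu^z,\qquad \sigma_{z,U}^2=\Var(\mu_U)^z,\\
\opt_z=1-\E|\mu^z|,\qquad \loss_z=\E|\mu^z|-\E|(\mu_U)^z| .
\end{gather*}
The functions $\mu^z$ and $(\mu_U)^z$ are the averages of the families $(g_s^z)_s$ and $(((g_s)_U)^z)_s$. Both families are $(1/r)$-sparse, with the sets $P_s\setminus F$. Both averages have mean $m_z$, and $\sigma_{z,U}\le\sigma_z$. By Lemma~\ref{lem:fixed}, the best CPT with parents in $U$ is a $(1+\varepsilon)$-approximation if and only if
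\begin{equation}\label{eq:goal}
\sum\nolimits_z\loss_z\le\varepsilon\sum\nolimits_z\opt_z .
\end{equation}

Call $z$ \emph{close} if $|m_z|\le r^{-1/4}$, and let $\mathcal C$ be the set of close contexts. The other contexts contribute little.

\begin{lemma}\label{lem:clear}
Every context $z$ satisfies $\opt_z\ge(1-r^{-1/2})(1-|m_z|)$. If $z\notin\mathcal C$, then $\loss_z\le2r^{-3/4}\opt_z$ for every $U\supseteq F$.
\end{lemma}

\begin{proof}
Write $m=|m_z|$ and $q=1/r$. By Lemma~\ref{lem:variance},
\[
\E|\mu^z|\le\sqrt{m^2+\sigma_z^2}\le\sqrt{q+(1-q)m^2}\le\sqrt q+(1-\sqrt q)\,m .
\]
The last inequality holds because its left side is convex in $m$ and there is equality at $m=0$ and $m=1$. This proves the first claim. Next, $\E|(\mu_U)^z|\ge m$. So if $m>r^{-1/4}$, then
\[
\loss_z\le\sqrt{m^2+\sigma_z^2}-m\le\frac{\sigma_z^2}{2m}\le\frac{1-m^2}{2rm}\le r^{-3/4}(1-m).
\]
The second claim follows from the first, as $1-r^{-1/2}\ge1/2$.
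\end{proof}

On close contexts, Lemma~\ref{lem:normal} reduces our task to making $\sigma_z-\sigma_{z,U}$ small. We first consider a uniformly random sequence $\omega=(s_1,\ldots,s_R)$, and write $\E_\omega$ and $\Var_\omega$ accordingly. For $A\subseteq\{1,\ldots,t\}$ and $h\le R$, let $I(A,h)$ be the indicator of the event that $s_j\in A$ for some $j\le h$.

\begin{lemma}\label{lem:coverage}
If $\Phi=\sum_k w_kI(A_k,h_k)$ with all $w_k\ge0$, then
\[
\Var_\omega\Phi\le R\;\E_s\Big[\Big(\sum\nolimits_{k:\,s\in A_k}w_k\Big)^2\Big].
\]
\end{lemma}

\begin{proof}
Consider $I(A,h)$ and $I(A',h')$ with $h\le h'$. Let $p=|A|/t$, $p'=|A'|/t$, and $p''=|A\cap A'|/t$. Both indicators vanish with probability
\begin{equation}\label{eq:pair}
(1-p-p'+p'')^h(1-p')^{h'-h}.
\end{equation}
Their covariance is this number minus $((1-p)(1-p'))^h(1-p')^{h'-h}$. We have $1-p-p'+p''\le(1-p)(1-p')+p''$, and $u\mapsto u^h$ is increasing and $h$-Lipschitz on $[0,1]$. Hence the covariance is at most $Rp''$. Now sum over all pairs of terms.
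\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:select}
In time $2^{|F|}\poly(L,r)$ one can deterministically compute a sequence $\omega$ for which the set $U$ in Algorithm~\ref{alg:main} satisfies
\begin{align}
|U|&\le\big(r+\sqrt{2RK}\big)\,d,\label{eq:size}\\
\sum_{z\in\mathcal C}(\sigma_z-\sigma_{z,U})&\le\Big(\frac1{4\sqrt r}+O(r^{-5/8})\Big)|\mathcal C|.\label{eq:spread}
\end{align}
\end{lemma}

\begin{proof}
\emph{The size of $U$.} For $i\notin F$, let $A_i$ be the set of light $s$ with $i\in P_s$. Then $|U|=|F|+\sum_{i\notin F}I(A_i,H(q_i))$. We have $|A_i|/t\le q_i$ and $|F|\le r\sum_{i\in F}q_i$. So \eqref{eq:horizon} and Lemma~\ref{lem:coverage} give
\begin{equation}\label{eq:Umoments}
\E_\omega|U|\le rd,\qquad \Var_\omega|U|\le R\,\E_s\big[\ind_{s\text{ light}}|P_s|^2\big]\le RKd^2 .
\end{equation}

\emph{The variance retained by $U$.} Fix $z\in\mathcal C$. Let $c(S)$ be the Fourier coefficients of $\mu^z$, and put
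\[
e_s=\sum_{\emptyset\ne S\subseteq P_s\setminus F}c(S)^2 .
\]
Each nonempty set $S$ disjoint from $F$ lies in at most $t/r$ parent sets. With Lemma~\ref{lem:variance}, this gives $\E_se_s\le\sigma_z^2/r\le r^{-2}$. Call $s$ \emph{good} (for $z$) if $s$ is light and $e_s\le Kr^{-2}$. By Markov's inequality, the fraction of indices that are not good is at most $2/K$.

For nonempty $S$ disjoint from $F$, let $A_S$ be the set of good $s$ with $S\subseteq P_s$, and let $p_S=|A_S|/t$. Define
\[
\Phi_z=\sum_{S\ne\emptyset}c(S)^2\,I(A_S,H(p_S)).
\]
Every $i\in S$ has $p_S\le q_i\le1/r$, and hence $H(p_S)\le H(q_i)$. Since good indices are light, $I(A_S,H(p_S))=1$ implies $S\subseteq U$. Therefore
\begin{equation}\label{eq:dominate}
\sigma_{z,U}^2\ge\Phi_z\quad\text{for every }\omega .
\end{equation}
By \eqref{eq:horizon} and Lemma~\ref{lem:coverage},
\begin{align}
\E_\omega\Phi_z&\ge(r-1)\sum_{S\ne\emptyset}c(S)^2p_S=(r-1)\,\E_s[\ind_{s\text{ good}}\,e_s],\label{eq:Phimean}\\
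\Var_\omega\Phi_z&\le R\,\E_s[\ind_{s\text{ good}}\,e_s^2]\le RKr^{-4}.\label{eq:Phivar}
\end{align}

To relate \eqref{eq:Phimean} to $\sigma_z$, note that $c(S)=\E_s\widehat{g_s^z}(S)$ and $\sum_S\widehat{g_s^z}(S)^2=1$. Cauchy--Schwarz yields
\[
\sigma_z^2=\E_s\sum_{\emptyset\ne S\subseteq P_s\setminus F}c(S)\,\widehat{g_s^z}(S)\le\E_s\sqrt{e_s}\,.
\]
Applying Cauchy--Schwarz separately to the good indices and to the others, we obtain
\[
\sigma_z^2\le\sqrt{\E_s[\ind_{s\text{ good}}\,e_s]}+\frac{\sqrt{2/K}}{r}.
\]
Thus $\sqrt{\E_\omega\Phi_z}\ge\sqrt{r-1}\,\sigma_z^2-\sqrt{2/(Kr)}$. Since $\sigma-\sqrt{r-1}\,\sigma^2\le1/(4\sqrt{r-1})$ for all real $\sigma$, it follows that
\begin{equation}\label{eq:quadratic}
\sigma_z-\sqrt{\E_\omega\Phi_z}\le\frac1{4\sqrt{r-1}}+\sqrt{\frac2{Kr}}\,.
\end{equation}

\emph{One sequence for all contexts.} Let
\[
\Psi=\frac{(|U|-\E_\omega|U|)^2}{RKd^2}+\frac{r^4}{RK\,|\mathcal C|}\sum_{z\in\mathcal C}(\Phi_z-\E_\omega\Phi_z)^2 .
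\]
If $\mathcal C$ is empty, the second term is omitted and \eqref{eq:spread} is trivial. By \eqref{eq:Umoments} and \eqref{eq:Phivar}, $\E_\omega\Psi\le2$.

Take any $\omega$ with $\Psi\le2$. The first term of $\Psi$ gives \eqref{eq:size}. The second term, with $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$ and Jensen's inequality, gives
\[
\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\Big|\sqrt{\Phi_z}-\sqrt{\E_\omega\Phi_z}\Big|
\le\Big(\frac1{|\mathcal C|}\sum_{z\in\mathcal C}(\Phi_z-\E_\omega\Phi_z)^2\Big)^{1/4}\le\frac{(2RK)^{1/4}}{r}.
\]
Together with \eqref{eq:dominate} and \eqref{eq:quadratic}, this bounds the average of $\sigma_z-\sigma_{z,U}$ over $\mathcal C$ by
\[
\frac1{4\sqrt{r-1}}+\sqrt{\frac2{Kr}}+\frac{(2RK)^{1/4}}r=\frac1{4\sqrt r}+O\big(r^{-2/3}(\ln r)^{1/4}\big),
\]
which implies \eqref{eq:spread}.

\emph{Finding the sequence.} Choose $s_1,\ldots,s_R$ in turn, each time minimizing the conditional expectation of $\Psi$ given the choices so far. This ends with $\Psi\le2$ and requires $Rt$ conditional expectations.

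For each $z$, only the at most $L$ subsets of input parent sets can have $c(S)\ne0$. So $m_z$, the coefficients $c(S)$, the sets $A_S$, and their horizons are computable in time $\poly(L,r)$. Hence $\Psi$ is an explicit quadratic polynomial in indicators $I(A,h)$, with $2^{|F|}\poly(L)$ monomials. Given a prefix of $\omega$, each indicator is either determined or is an indicator of the same kind for the remaining draws. The conditional expectation of each monomial is thus obtained exactly from \eqref{eq:pair} and inclusion--exclusion. All numbers involved are rationals with a common denominator of bit length $\poly(L,r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main}. Applying Lemma~\ref{lem:normal} to $\mu^z$ and to $(\mu_U)^z$, and then the triangle inequality, we get
\[
\loss_z\le\E|m_z+\sigma_z\xi|-\E|m_z+\sigma_{z,U}\xi|+O(r^{-5/8})\le\kappa(\sigma_z-\sigma_{z,U})+O(r^{-5/8}).
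\]
Note that $\kappa/4=1/\sqrt{8\pi}$. By Lemma~\ref{lem:clear}, every close $z$ has $1/\opt_z\le1+O(r^{-1/4})$. So \eqref{eq:spread} yields
\[
\sum_{z\in\mathcal C}\loss_z\le\Big(\frac1{\sqrt{8\pi r}}+O(r^{-5/8})\Big)\sum_{z\in\mathcal C}\opt_z .
\]
The remaining contexts have $\loss_z\le2r^{-3/4}\opt_z$. By \eqref{eq:goal}, the output has ratio at most
\[
1+\frac1{\sqrt{8\pi r}}+O(r^{-5/8}).
\]
This is at most $1+\varepsilon$ for an integer $r=1/(8\pi\varepsilon^2)+C\varepsilon^{-7/4}+O(1)$, where $C$ is a sufficiently large absolute constant.

Put $\alpha(\varepsilon)=r+\sqrt{2RK}$. Since $\sqrt{2RK}=O(r^{2/3}\sqrt{\ln r})=O(\varepsilon^{-7/4})$, this function has the stated form. By \eqref{eq:size}, $|F|\le|U|\le\alpha(\varepsilon)d$, and by construction $U\subseteq\bigcup_sP_s$. The running time follows from Lemmas~\ref{lem:fixed} and~\ref{lem:select} and from $2^d\le L/t$.
\end{proof}

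\begin{corollary}\label{cor:exponent}
Let $\gamma(\varepsilon)$ be the infimum of all $\gamma$ such that some algorithm lists a $(1+\varepsilon)$-approximate CPT for every instance in time $O(L^\gamma)$, where the hidden constant may depend on $\varepsilon$ and $\gamma$. Then
\[
\frac1{8\pi\varepsilon^2}-O(\varepsilon^{-1})\ \le\ \gamma(\varepsilon)\ \le\ \frac1{8\pi\varepsilon^2}+O(\varepsilon^{-7/4}).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, fix $\varepsilon$ and let $d\to\infty$ in Theorem~\ref{thm:lower}. Then $t$ is constant, $L=t2^d$, and the output has at least $(L/t)^{1/(8\pi\varepsilon^2)-O(1/\varepsilon)}$ rules.
\end{proof}

In particular, no approximation scheme runs in time $c(\varepsilon)\poly(L)$ for any function $c$.

\section{Acyclic Solutions}

In this section, $T$ is a tuple of $t$ entire acyclic CP-nets, and $f_T$ counts disagreements on swaps over all attributes. Applying Theorem~\ref{thm:main} to each attribute gives a $(1+\varepsilon)$-approximation that uses only edges of the inputs. If the inputs have a common topological order, the result is acyclic. Otherwise it may contain cycles.

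The \emph{acyclic aggregation problem} asks for an acyclic CP-net minimizing $f_T$. By \eqref{eq:trivial}, the best input has ratio at most $2-2/t$ here as well. The next theorem shows what an improvement would entail. Recall that a feedback vertex set of a digraph is a set of vertices that meets every directed cycle.

\begin{theorem}\label{thm:acyclic}
Fix $t\ge3$ and $0<\eta\le1-2/t$. Suppose that acyclic aggregation of $t$ CP-nets, each with at most two parents per attribute, has a polynomial-time $(2-2/t-\eta)$-approximation algorithm. Then minimum directed feedback vertex set has a polynomial-time $(2/\eta)$-approximation algorithm.
\end{theorem}

\begin{proof}
Let $G$ be a digraph whose smallest feedback vertex set has size $\tau$. Vertices with loops belong to every solution, so we may assume there are none. In the spirit of iterative compression \citep{reed}, we use a known feedback vertex set $X$ to search for a smaller one.

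For each vertex $v$, with in-neighbors $u_1,\ldots,u_k$, create attributes $v_0,\ldots,v_k$. If $v\in X$, also create \emph{tail} attributes $v_{k+1},\ldots,v_{k+t}$. Let $v^*$ denote the last attribute of $v$. The net $N_s$ is defined as follows.
\begin{itemize}
\item The attribute $v_0$ has no parents and vote $1$.
\item For $1\le j\le k$, the attribute $v_j$ has parents $v_{j-1}$ and $u_j^*$. Its vote is the product of their values.
\item For $v\in X$ and $1\le j\le t$ with $j\ne s$, the attribute $v_{k+j}$ has the single parent $v_{k+j-1}$, whose value is its vote. The attribute $v_{k+s}$ has no parents and vote $1$.
\end{itemize}
Let $D$ be the union of the $t$ graphs. A cycle of $D$ traces a closed walk in $G$, and passes through $v^*$ for each vertex $v$ of that walk. Some such $v$ lies in $X$, so the cycle uses all $t$ edges into the tail attributes of $v$. Each $N_s$ lacks one of these edges and is therefore acyclic.

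Measure $f_T$ in units of $2^{n-2}$, where $n$ is the number of attributes. Call an attribute \emph{cut} in a CP-net if it lacks one of its parents in $D$. Lemma~\ref{lem:fixed} gives the least possible cost of each attribute. For a product attribute, it is $0$ if the attribute is not cut and $t$ if it is. A tail attribute has mean vote $((t-1)y+1)/t$, where $y$ is the value of its parent in $D$. Its least cost is thus $1$ if it is not cut and $t-1$ if it is.

Take a minimum feedback vertex set and delete from $D$, for each of its vertices $v$, all edges into $v^*$. The remaining graph is acyclic, and with optimal tables it costs at most $t|X|+t\tau$.

Now let $N$ be the acyclic net returned by the assumed algorithm, and let $X'$ be the set of vertices having an attribute that is cut in $N$. A cycle of $G$ avoiding $X'$ would give a cycle of $N$, so $X'$ is a feedback vertex set. Moreover, $N$ costs at least $t|X|+(t-2)|X'|$. Hence
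\[
t|X|+(t-2)|X'|\le(2-2/t-\eta)\,(t|X|+t\tau),
\]
which implies
\[
(t-2)\,(|X'|-|X|)\le t\,(2\tau-\eta|X|).
\]
So either $|X'|<|X|$ or $|X|\le2\tau/\eta$. Start with $X$ equal to the set of all vertices, and replace $X$ by $X'$ as long as the size decreases. After at most linearly many rounds, this stops with $|X|\le2\tau/\eta$.
\end{proof}

Under the Unique Games Conjecture, directed feedback vertex set is NP-hard to approximate within any constant \citep{guruswami,svensson}. A recent preprint states the same hardness without the conjecture \citep{openai}. Given either the conjecture or that result, and $\mathrm{P}\ne\mathrm{NP}$, the ratio $2-2/t$ is optimal among polynomial-time algorithms for acyclic aggregation, for every fixed $t\ge3$.

\section{Conclusions}

For complete CPTs over binary attributes, a $(1+\varepsilon)$-approximate aggregate needs $(1+o(1))/(8\pi\varepsilon^2)$ times as many parents as the average input in the worst case. Algorithm~\ref{alg:main} meets this bound deterministically, in time within a fixed polynomial factor of the corresponding table size. To leading order, parities on disjoint parent sets are thus the hardest instances. A single input parent set, by contrast, guarantees no constant ratio below $2$. Requiring an acyclic aggregate of entire nets adds a computational obstacle that is present even for three inputs.

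Our bounds are asymptotic in $\varepsilon$. They leave open the second-order term of $\gamma(\varepsilon)$, as well as the best ratio attainable with few parents, for example with the union of two input parent sets. They also assume that tables are listed in full. For more succinct representations of CPTs, the trade-off between size and accuracy may be different.

\appendix
\section{Proof of Lemma~\ref{lem:normal}}

Let $g_1,\ldots,g_t$ be a $q$-sparse family on $\{-1,1\}^\ell$ with sets $P_1,\ldots,P_t$, where $0<q\le1/4$. Let $g=\E_sg_s$ have mean $m$ and variance $\sigma^2$. We write $g$ as a martingale with small increments, show that its quadratic variation is concentrated, and apply Lindeberg's replacement argument.

\paragraph{The martingale.}
Put $a_{s,i}=\E[x_ig_s\mid x_1,\ldots,x_{i-1}]$, so that $g_s=\E g_s+\sum_ia_{s,i}x_i$. The function $a_{s,i}$ is bounded by $1$ in absolute value, depends only on coordinates in $P_s$ that precede $i$, and vanishes unless $i\in P_s$.

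Let $Q_s=\sum_ia_{s,i}^2$. Given $x_1,\ldots,x_{i-1}$, the expectation of $\sum_{j\ge i}a_{s,j}^2$ is the conditional variance of $g_s$, which is at most $1$. Hence
\begin{equation}\label{eq:Q}
\E Q_s^2\le2\sum_i\E\Big[a_{s,i}^2\sum_{j\ge i}a_{s,j}^2\Big]\le2\,\E Q_s\le2 .
\end{equation}

Let $a_i=\E_sa_{s,i}$ and $W=\sum_ia_i^2$. Then $g=m+\sum_ia_ix_i$ and $\E W=\sigma^2$. Sparsity gives $|a_i|\le q$ and, by Cauchy--Schwarz, $a_i^2\le q\,\E_sa_{s,i}^2$. Thus $W\le q\,\E_sQ_s$, and so $\sigma^2\le q$ and $\E W^2\le2q^2$.

\paragraph{Concentration of $W$.}
We claim that
\begin{equation}\label{eq:W}
\Var W=O(q^{5/2}).
\end{equation}
Let $Y_{ss'}=\sum_ia_{s,i}a_{s',i}$ and $Z_s=\E_{s'}Y_{ss'}=\sum_{i\in P_s}a_{s,i}a_i$. Then $W=\E_s\E_{s'}Y_{ss'}$. We first bound two second moments.

Put $Q_{ss'}=\sum_{i\in P_{s'}}a_{s,i}^2$. Then $Q_{ss'}\le Q_s$ and $\E_{s'}Q_{ss'}\le qQ_s$, so $\E_{s'}Q_{ss'}^2\le qQ_s^2$. Since $Y_{ss'}^2\le Q_{ss'}Q_{s's}\le(Q_{ss'}^2+Q_{s's}^2)/2$, inequality \eqref{eq:Q} gives
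\begin{equation}\label{eq:Y}
\E\,\E_s\E_{s'}Y_{ss'}^2\le2q .
\end{equation}

Put $B_s=\sum_{i\in P_s}a_i^2$. Then $B_s\le W$ and $\E_sB_s\le qW$, so $\E\,\E_sB_s^2\le q\,\E W^2\le2q^3$. Since $Z_s^2\le Q_sB_s$, Cauchy--Schwarz and \eqref{eq:Q} give
\begin{equation}\label{eq:Z}
\E\,\E_sZ_s^2\le\sqrt2\cdot\sqrt{2q^3}=2q^{3/2}.
\end{equation}

Now let $k=\lfloor1/(4q)\rfloor\ge1/(8q)$. Draw independent uniform indices $s_1,\ldots,s_k,s'_1,\ldots,s'_k$, and set
\[
\widetilde W=\frac1{k^2}\sum_{j,l=1}^kY_{s_js'_l}.
\]
For fixed $x$, this is an unbiased estimate of $W(x)$, whose variance we bound as usual for U-statistics \citep{hoeffding}. Two summands that share neither $j$ nor $l$ are independent. There are $2k^2(k-1)$ ordered pairs of summands that share exactly one of the two, and each such pair has covariance at most $\E_sZ_s^2$. So the variance of the estimate is at most $(2/k)\,\E_sZ_s^2+k^{-2}\,\E_s\E_{s'}Y_{ss'}^2$. By \eqref{eq:Y} and \eqref{eq:Z}, the mean of $(W-\widetilde W)^2$ over both $x$ and the sample is $O(q^{5/2})$.

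On the other hand, for a fixed sample, $\widetilde W$ depends only on the coordinates in the union $P$ of the $2k$ sampled sets. By Parseval's identity,
\[
\E(W-\widetilde W)^2\ge\sum_{S\not\subseteq P}\widehat W(S)^2 .
\]
A given coordinate lies in $P$ with probability at most $2kq\le1/2$. Hence each nonempty $S$ occurs in this sum with probability at least $1/2$, and the mean of the sum is at least $\frac12\Var W$. This proves \eqref{eq:W}.

\paragraph{Replacement.}
Define
\[
b_i=a_i\,\ind\Big[\sum_{j\le i}a_j^2\le\sigma^2\Big],\qquad
M_i=m+\sum_{j\le i}b_jx_j,\qquad
v_i=\sigma^2-\sum_{j\le i}b_j^2\ \ge0 .
\]
Both $b_i$ and $v_i$ are determined by $x_1,\ldots,x_{i-1}$. If $W\le\sigma^2$, then $v_\ell=\sigma^2-W$. Otherwise $v_\ell\le q^2$, since every $a_i^2$ is at most $q^2$. By orthogonality of martingale increments and \eqref{eq:W},
\[
\E(g-M_\ell)^2=\sum_i\E[a_i^2-b_i^2]=\E v_\ell\le\sqrt{\Var W}+q^2=O(q^{5/4}).
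\]

Let $\xi,\xi'$ be standard normal, independent of each other and of $x$. From here on, expectations include these variables. Put $J_i=M_i+\sqrt{v_i}\,\xi$. Then $J_0=m+\sigma\xi$, and
\begin{equation}\label{eq:end}
\E|g-J_\ell|\le2\sqrt{\E v_\ell}=O(q^{5/8}).
\end{equation}

Let $\delta=q^{2/3}$ and $\varphi(y)=\sqrt{y^2+\delta^2}$. Then $0\le\varphi(y)-|y|\le\delta$ and $|\varphi'''|\le3/\delta^2$. Condition on $x_1,\ldots,x_{i-1}$, and write $\Gamma=M_{i-1}+\sqrt{v_i}\,\xi$. Then $J_i=\Gamma+b_ix_i$. Since $v_{i-1}=v_i+b_i^2$, the variable $J_{i-1}$ is distributed as $\Gamma+b_i\xi'$. Both $x_i$ and $\xi'$ are independent of $\Gamma$ and have mean $0$ and variance $1$. A second-order Taylor expansion around $\Gamma$ therefore shows
\[
|\E\varphi(J_i)-\E\varphi(J_{i-1})|=O\big(\delta^{-2}\,\E|b_i|^3\big).
\]
Finally, $\sum_i|b_i|^3\le q\sigma^2\le q^2$. Summing over $i$ yields
\[
\big|\,\E|J_\ell|-\E|J_0|\,\big|=O(\delta+q^2/\delta^2)=O(q^{2/3}).
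\]
Together with \eqref{eq:end}, this proves the lemma. \qed

\end{document}
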